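\documentclass[10pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1.}\ }
\DeclareMathOperator{\sep}{sep}

\begin{document}

\title{Approximating the Mean Partition below the Factor Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best member of a cluster ensemble approximates a mean partition within a factor of two. To our knowledge, no ratio bounded away from two was known when both the ensemble size and the number of clusters are part of the input. We give a deterministic polynomial-time algorithm with ratio $8/5+\varepsilon$ for every ensemble of hard partitions. It uses no additional clusters. The algorithm rests on the Rounding Theorem, which turns a fractional multiple alignment into a partition. We apply the method to three problems: (i) optimal multiple alignment and cluster stability, (ii) consensus with a free number of clusters, where the ratio drops to $3/2+\varepsilon$, and (iii) median partitions under the transfer distance, where it also breaks the factor two.
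\end{abstract}

\section{Introduction}

Clustering the same data several times rarely gives the same result. Consensus clustering responds by summarizing an ensemble of partitions in a single one \cite{Strehl2002}. The main obstacle is that cluster labels carry no meaning across partitions. Before memberships can be averaged, one has to decide which clusters correspond to each other.

A common approach asks for a mean partition, which minimizes the average squared Euclidean distance to the sample partitions after optimal relabeling \cite{Dimitriadou2002,Gordon2001,Hornik2008}. Dimitriadou et al.~\cite{Dimitriadou2002} found a necessary condition of optimality. Jain \cite{Jain2016} strengthened it to the Mean Partition Theorem and deduced that finding a mean partition is equivalent to finding an optimal multiple alignment. The usual algorithms search for a partition that satisfies this condition. The condition does not say how far such a partition is from the optimum.

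Global guarantees have remained at the factor two. For $n$ hard partitions, Berman et al.~\cite{Berman2007} approximated the optimal multiple alignment within $2-2/n$ and showed that the problem is MAX-SNP-hard for $n=3$. The same ratio is classical for multidimensional assignment \cite{Bandelt1994} and for sequence alignment \cite{Gusfield1993}. Better ratios are known for related problems. For a fixed number of clusters, one can use approximation schemes for constrained $k$-means \cite{Ding2015}. Wasserstein barycenters have an approximation scheme \cite{Wang2025}, but a barycenter may have many atoms of unequal weight and is then not a partition. For the pair-counting distance, which involves no relabeling, the ratio $4/3$ of \cite{Ailon2008} was recently lowered to $1.21+\varepsilon$ \cite{Dynamic2026}.

This article shows that a mean partition of hard partitions can be approximated within $8/5+\varepsilon$ in polynomial time, for any number of partitions and clusters. For soft partitions, the same bound holds up to an additive term that measures their fuzziness. We then present three applications:
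\begin{enumerate}
\item \emph{Multiple Alignment and Cluster Stability}: An optimal multiple alignment of hard partitions, and hence the instability score it defines, can be approximated within $8/5+\varepsilon$.
\item \emph{Free Number of Clusters}: If the consensus may have any number of clusters, the ratio is $3/2+\varepsilon$. With or without this freedom, no rounding of our relaxation can guarantee a factor below $4/3$.
\item \emph{Median Partitions}: If the consensus must itself be hard, we obtain the ratio $31/16+\varepsilon$ for a prescribed maximum number of clusters and $5/3+\varepsilon$ for a free number.
\end{enumerate}

Several ingredients come from earlier work. The linear program uses the sampling argument of Inaba et al.~\cite{Inaba1994} and is in essence the one for barycenters in \cite{Wang2025}. Letting objects join the first random set that covers them is due to Kleinberg and Tardos \cite{Kleinberg2002}. From correlation clustering we take the analysis of a random reference by triples \cite{Ailon2008}, nonlinear rounding functions \cite{Chawla2015}, and the idea of mixing a set-based with a reference-based rounding \cite{Cao2024}. Those roundings are free to open new groups and to put any two objects together. An alignment has a fixed number of labels and must use each of them exactly once in every partition. Our contribution is a pair of roundings that obey these constraints, together with an inequality showing that each compensates for the losses of the other.

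\section{Background}

We consider a set $\mathcal{Z}$ of $m$ data points and partitions of $\mathcal{Z}$ into $\ell$ clusters, some of which may be empty. We write $a_+=\max\{a,0\}$.

\subsubsection*{Partitions and Clusters}

A \emph{representation} is a matrix $\mat{X}\in[0,1]^{\ell\times m}$ whose columns sum to one. A \emph{partition} $X$ is the class of all row permutations of a representation. It is \emph{hard} if all entries are zero or one. The intrinsic metric is
\[
\delta(X,Y)=\min\{\norm{\mat{X}-\mat{Y}} : \mat{X}\in X,\ \mat{Y}\in Y\},
\]
where $\norm{\cdot}$ is the Euclidean norm of the entries.

The input is a sample $X_1,\dots,X_n$, given by representations $\mat{X}_1,\dots,\mat{X}_n$ with rational entries. Let $\cC_i$ be the set of the $\ell$ rows of $\mat{X}_i$, and let $\cC$ be the disjoint union of the $\cC_i$. We call the elements of $\cC$ \emph{clusters}. Rows in different positions count as different clusters, even if they are equal as vectors. The membership of $z\in\mathcal{Z}$ in cluster $A$ is $A(z)$. The \emph{fuzziness} of the sample is
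\[
\varphi=m-\frac1n\sum_{i=1}^n\norm{\mat{X}_i}^2 .
\]
It is nonnegative and vanishes exactly when all sample partitions are hard. In that case we call the sample hard.

\subsubsection*{Mean Partitions and Multiple Alignments}

A \emph{mean partition} minimizes the Fr\'echet function
\[
F_n(Y)=\frac1n\sum_{i=1}^n\delta(X_i,Y)^2
\]
over all partitions $Y$, hard or not. We denote the minimum by $F^*$. A \emph{multiple alignment} $\mathfrak{X}=(\mat{X}'_1,\dots,\mat{X}'_n)$ chooses one representation of each sample partition. Its mean is $\mat{M}_{\mathfrak{X}}=\frac1n\sum_i\mat{X}'_i$, and its cost is
\begin{equation}\label{eq:g}
g_n(\mathfrak{X})=\frac1{n^2}\sum_{i,j}\norm{\mat{X}'_i-\mat{X}'_j}^2
=\frac2n\sum_i\norm{\mat{X}'_i-\mat{M}_{\mathfrak{X}}}^2 .
\end{equation}
The Mean Partition Theorem \cite{Dimitriadou2002,Jain2016} says that a representation $\mat{M}$ of a mean partition $M$ is the mean of an alignment with $\norm{\mat{X}'_i-\mat{M}}=\delta(X_i,M)$ for all $i$. In particular, $\min g_n=2F^*$.

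\subsubsection*{Fractional Alignments}

A \emph{fractional alignment} consists of a finite set $\Omega$, a measure $\mu$ on $\Omega$, and a subset $\Omega_A$ for every cluster $A$, such that
\begin{enumerate}
\item $\mu(\Omega_A)=1$ for all $A\in\cC$, and
\item for every $i$, the sets $\Omega_A$ with $A\in\cC_i$ are disjoint and cover $\Omega$.
\end{enumerate}
Thus every $\omega\in\Omega$ selects one cluster $A_i(\omega)$ from each sample partition. With $c_\omega=\frac1n\sum_iA_i(\omega)$, the cost of the fractional alignment is
\[
V=\sum_{\omega\in\Omega}\mu(\omega)\,\frac1n\sum_{i=1}^n\norm{A_i(\omega)-c_\omega}^2 .
\]
A multiple alignment is the special case in which $\Omega$ consists of $\ell$ labels of weight one, and then $V=g_n/2$. Minimizing $V$ is the multi-marginal form of the Wasserstein barycenter problem \cite{Agueh2011}.

We call $S\subseteq\Omega$ a \emph{unit set} if $\mu(S)=1$. On unit sets,
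\[
d(S,S')=1-\mu(S\cap S')=\tfrac12\,\mu(S\triangle S')
\]
is a pseudometric. For clusters we write $d(A,B)=d(\Omega_A,\Omega_B)$.

\section{Approximation Theorems for Partitions}

This section states the Rounding Theorem and the Approximation Theorem. The first converts a fractional alignment into a partition. The second combines it with a linear program. Proofs are in the appendix.

\subsection{The Rounding Theorem}

A \emph{relabeling} is a tuple $Q=(\mat{Q}_1,\dots,\mat{Q}_n)$ of doubly stochastic $(\ell\times\ell)$-matrices. For $A\in\cC_i$, the entry $q(K,A)$ of $\mat{Q}_i$ is the weight with which $A$ receives label $K$. The matrix
\[
\mat{M}_Q=\frac1n\sum_{i=1}^n\mat{Q}_i\mat{X}_i
\]
represents a partition $M_Q$ with $\ell$ clusters. We build relabelings from a fractional alignment in two ways. Both start from a \emph{reference} $r\in\{1,\dots,n\}$ and use the clusters $K\in\cC_r$ as labels.

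\medskip\noindent
\emph{The vote with slope $\lambda\ge1$.} Let
\[
h_\lambda(d)=\min\Bigl\{1,\ \bigl(\tfrac12+\lambda(d-\tfrac12)\bigr)_+\Bigr\}.
\]
Choose a relabeling with $q(K,A)\ge1-h_\lambda(d(K,A))$ for all $K\in\cC_r$ and $A\in\cC$. Lemma~\ref{lem:vote} constructs one.

\medskip\noindent
\emph{The lottery.} Every label $K\in\cC_r$ independently draws an element $\omega_K$ from the probability measure $\mu|_{\Omega_K}$. The labels are put in uniformly random order. A cluster $A$ receives the first label $K$ with $\omega_K\in\Omega_A$, if there is one. Two clusters of the same partition cannot receive the same label, because their sets are disjoint. In each partition, the remaining clusters are matched arbitrarily to the remaining labels.

\begin{theorem}[Rounding Theorem]\label{thm:rounding}
Consider a fractional alignment of cost $V$. Choose the reference uniformly at random. Let $Q$ be the result of the lottery with probability $4/5$, and of the vote with slope $13/6$ with probability $1/5$. Then
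\[
\E\,F_n(M_Q)\le\frac85\,V+\frac35\,\varphi .
\]
\end{theorem}

The two procedures have complementary weaknesses. If all clusters containing a data point are close to each other, the lottery can lose a factor of almost two, while the vote keeps these clusters together. If the reference is an outlier, the vote may scatter clusters that agree with each other, while the lottery moves them jointly.

\subsection{The Approximation Theorem}

Fix an integer $N\ge1$. For a sequence $s\in\cC^N$, let $\bar c_s$ be the average of its $N$ clusters. We take nonnegative variables $y_s$ and $y_{sA}$ subject to
\begin{equation}\label{eq:constraints}
\sum_{A\in\cC_i}y_{sA}=y_s\quad\text{for all }s,i,
\qquad
\sum_s y_{sA}=1\quad\text{for all }A,
\end{equation}
and minimize
\begin{equation}\label{eq:objective}
\frac1n\sum_{s}\sum_{A\in\cC}y_{sA}\norm{A-\bar c_s}^2 .
\end{equation}
A feasible solution defines a fractional alignment. Its elements are the tuples $\omega=(s,A_1,\dots,A_n)$ with $y_s>0$ and $A_i\in\cC_i$. Such an element selects $A_1,\dots,A_n$ and has weight
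\begin{equation}\label{eq:product}
\mu(\omega)=y_s\prod_{i=1}^n\frac{y_{sA_i}}{y_s}.
\end{equation}
The set $\Omega$ is large, but neither rounding needs to list it.

\begin{theorem}[Approximation Theorem]\label{thm:approx}
For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm computes a partition $M$ with $\ell$ clusters such that
\[
F_n(M)\le\Bigl(\frac85+\varepsilon\Bigr)F^*+\frac35\,\varphi .
\]
In particular, $F_n(M)\le(8/5+\varepsilon)F^*$ for every hard sample.
\end{theorem}

The numbers $n$, $m$ and $\ell$ are all part of the input. The linear program has $(n\ell)^{O(1/\varepsilon)}$ variables. No assumption is made on cluster sizes or on the similarity of the sample partitions.

\section{Applications of the Rounding Method}

We now turn to (i) multiple alignments and stability, (ii) a free number of clusters, and (iii) median partitions. All samples in this section are hard, and $\varepsilon>0$ is fixed.

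\subsection{Multiple Alignment and Cluster Stability}

Jain \cite{Jain2016} proposed $\min g_n$ as a score of cluster instability for model selection. Given a representation of any partition $M$, choose for each sample partition a representation closest to it. The mean minimizes the sum of squared distances, so \eqref{eq:g} shows that this alignment has cost at most $2F_n(M)$. Theorem~\ref{thm:approx}, applied with $\varepsilon$, therefore yields the following.

\begin{corollary}
A multiple alignment $\mathfrak{X}$ with $g_n(\mathfrak{X})\le(8/5+\varepsilon)\min g_n$ can be computed in deterministic polynomial time.
\end{corollary}

For small $\varepsilon$, this improves the ratio $2-2/n$ of \cite{Berman2007} for every $n\ge6$. By the hardness result of the same paper, $8/5$ cannot be replaced by $1$ unless $\mathrm{P}=\mathrm{NP}$.

\subsection{Free Number of Clusters}

Suppose that the whole sample has at most $\ell$ nonempty clusters. This can be arranged by adding empty rows, and further labels would not lower $F^*$. In this setting we can replace the lottery by the rounding of \cite{Kleinberg2002}.

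\medskip\noindent
\emph{The race.} Draw $\omega_1,\omega_2,\dots$ independently from $\mu/\ell$. Cluster $A$ joins group $k$ if $\omega_k$ is the first draw in $\Omega_A$. Each group contains at most one cluster from every sample partition.

\begin{theorem}\label{thm:free}
Suppose that a hard sample has at most $\ell$ nonempty clusters in total. Then a partition $M$ with $\E\,F_n(M)\le(3/2+\varepsilon)F^*$ can be computed in expected polynomial time.
\end{theorem}

The next result limits every analysis that compares the output with $V$.

\begin{proposition}\label{prop:gap}
For every even $m$, there is a hard sample of partitions with $m/2$ nonempty clusters each, such that for all $\ell\ge m/2$ some fractional alignment has cost $V\le m/2$, whereas $F^*\ge(2/3-o(1))\,m$.
\end{proposition}

Hence, over hard samples, the worst ratio between the optimal multiple alignment and the optimal fractional alignment lies between $4/3$ and $8/5$.

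\subsection{Median Partitions}

For hard partitions, $\delta(X,Y)^2/2$ is the \emph{transfer distance}. It is the least number of data points that must change their cluster to turn $X$ into $Y$. A \emph{median partition} minimizes the average transfer distance
\[
T_n(Y)=F_n(Y)/2
\]
over all hard partitions $Y$ with at most $\ell$ nonempty clusters. This is the hard Euclidean consensus of \cite{Hornik2008}. Let $T^*$ be the minimum. By the triangle inequality, the best sample partition has cost at most $2T^*$.

\begin{theorem}\label{thm:median}
For every hard sample, a hard partition $Y$ with at most $\ell$ nonempty clusters and
\[
\E\,T_n(Y)\le\Bigl(\frac{31}{16}+\varepsilon\Bigr)T^*
\]
can be computed in expected polynomial time. If the number of clusters is free, that is, if $\ell\ge m$, then $31/16$ can be replaced by $5/3$.
\end{theorem}

\section{Conclusion}

For ensembles of hard partitions, the factor two is not the limit of efficient consensus under the intrinsic metric. This holds for mean and median partitions, and for a prescribed as well as a free number of clusters. In all four cases the improvement comes from mixing a sharpened vote with a rounding that moves similar clusters together.

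We have not determined the best possible ratios. Three problems remain: (1) finding the exact gap between fractional and multiple alignments, which lies in $[4/3,8/5]$; (2) narrowing the range between our ratios and the known hardness; and (3) obtaining the same guarantees without a linear program whose size is exponential in $1/\varepsilon$.

\appendix

\section{Geometry of Fractional Alignments}

We fix a fractional alignment. For a data point $z$, the weights $\nu_z(A)=A(z)/n$ form a probability distribution on $\cC$. Since $\nu_z(\cC_i)=1/n$, the partition containing a cluster drawn from $\nu_z$ is a uniformly random reference. Note also that
\begin{equation}\label{eq:square}
\sum_\omega\mu(\omega)\,c_\omega(z)^2
=\E_{A,B\sim\nu_z}\,\mu(\Omega_A\cap\Omega_B)
=1-\E_{A,B\sim\nu_z}\,d(A,B),
\end{equation}
because $c_\omega(z)=\nu_z\{A:\omega\in\Omega_A\}$. Draws from $\nu_z$ are always independent.

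\subsection{Costs}

For a relabeling $Q$, put $\sep_Q(A,B)=1-\sum_Kq(K,A)\,q(K,B)$. If all $\mat{Q}_i$ are permutation matrices, this is the indicator that $A$ and $B$ have different labels.

\begin{lemma}\label{lem:cost}
For every relabeling $Q$, the following hold.
\begin{enumerate}
\item $V+\varphi=\sum_z\E_{A,B\sim\nu_z}\,d(A,B)$.
\item $F_n(M_Q)+\varphi\le\sum_z\E_{A,B\sim\nu_z}\sep_Q(A,B)$.
\item Suppose that the sample is hard. Let $Y_Q$ assign every $z$ to a label $K$ that maximizes $\mat{M}_Q(K,z)$. Then $T_n(Y_Q)\le\sum_z\bigl(1-\max_K\mat{M}_Q(K,z)\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expanding the squares gives $V=m-\varphi-\sum_\omega\mu(\omega)\norm{c_\omega}^2$. Together with \eqref{eq:square}, this proves the first claim.

By Birkhoff's theorem, $\mat{Q}_i$ is an average of permutation matrices. Thus, for any representation $\mat{Y}$ of a partition $Y$,
\[
\delta(X_i,Y)^2\le\norm{\mat{X}_i}^2-2\langle\mat{Q}_i\mat{X}_i,\mat{Y}\rangle+\norm{\mat{Y}}^2 .
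\]
Averaging over $i$ gives $F_n(Y)\le m-\varphi-2\langle\mat{M}_Q,\mat{Y}\rangle+\norm{\mat{Y}}^2$. The choice $Y=Y_Q$ proves the third claim. The choice $\mat{Y}=\mat{M}_Q$ gives $F_n(M_Q)+\varphi\le m-\norm{\mat{M}_Q}^2$. This is the second claim, since $\mat{M}_Q(K,z)=\E_{A\sim\nu_z}q(K,A)$.
\end{proof}

\subsection{The Vote}

\begin{lemma}\label{lem:vote}
For every $\lambda\ge1$, the relabeling required by the vote exists. It can be computed in polynomial time from the distances $d(K,A)$.
\end{lemma}

\begin{proof}
Fix $i$. The matrix with entries $1-d(K,A)$, where $K\in\cC_r$ and $A\in\cC_i$, is doubly stochastic. Replace every entry $a$ by
\[
1-h_\lambda(1-a)=\min\bigl\{1,\ \bigl(\lambda a-\tfrac{\lambda-1}2\bigr)_+\bigr\}.
\]
A row or column with at most one positive entry has sum at most one. If it has $k\ge2$ positive entries, its sum is at most $\lambda-k(\lambda-1)/2\le1$. Let $\mat{u}$ and $\mat{v}$ be the vectors of row and column deficits. They have the same sum $\kappa$. If $\kappa>0$, adding $\mat{u}\mat{v}^T/\kappa$ makes the matrix doubly stochastic.
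\end{proof}

\subsection{Triples of Unit Sets}\label{sec:triples}

Let $S_1,S_2,S_3$ be unit sets, not necessarily distinct. For $\{i,j,k\}=\{1,2,3\}$, define
\begin{align*}
x&=1-\mu(S_1\cap S_2\cap S_3), & d_i&=d(S_j,S_k),\\
b_i&=\mu\bigl((S_j\cap S_k)\setminus S_i\bigr), & a_i&=\mu\bigl(S_i\setminus(S_j\cup S_k)\bigr).
\end{align*}
Put $D=d_1+d_2+d_3$ and $\gamma=D-x$. Since all three sets have measure one,
\begin{equation}\label{eq:venn}
d_i=x-b_i,\qquad a_i=x-b_j-b_k,\qquad
\mu\bigl((S_j\cup S_k)\setminus S_i\bigr)=b_i+a_j+a_k=\gamma .
\end{equation}
Finally, let
\[
L_i=x+(1-x)\,\frac{a_j+a_k}2
-b_i\Bigl[x\Bigl(1-\frac\gamma2\Bigr)-(b_j+b_k)\Bigl(\frac12-\frac\gamma3\Bigr)\Bigr].
\]

We say that the lottery \emph{joins} two unit sets if some draw lies in their union and the first such draw lies in their intersection. Clusters whose sets are joined receive the same label.

\begin{lemma}\label{lem:lottery}
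Suppose that $S_1=\Omega_{K_0}$ for a cluster $K_0$ of the reference. Then the lottery joins $S_2$ and $S_3$ with probability at least $1-L_1$.
\end{lemma}

\begin{proof}
Generate the order by giving every label an independent uniform time in $[0,1]$. We consider two disjoint events, each of which joins $S_2$ and $S_3$.

\step1 The first event is that $\omega_{K_0}\in S_2\cap S_3$ and no earlier label draws from $S_2\triangle S_3$. The sets $\Omega_K$ with $K\ne K_0$ partition $\Omega\setminus S_1$, and each such $K$ precedes $K_0$ with probability $1/2$. By the union bound, the event has probability at least
\[
(1-x)\Bigl(1-\frac{a_2+a_3}2\Bigr).
\]

\step2 The second event is that $\omega_{K_0}\notin S_2\cap S_3$ and the first draw in $S_2\cup S_3$ lies in $S_2\cap S_3$. Suppose that a label $K\ne K_0$ draws from $S_2\cap S_3$ at time $t$. With probability $x-(b_2+b_3)t\ge0$, the label $K_0$ neither draws from $S_2\cap S_3$ nor draws from $S_2\triangle S_3$ before time $t$. Independently, with probability at least $1-\gamma t$, no other label draws from $S_2\cup S_3$ before time $t$. The probabilities that $K$ draws from $S_2\cap S_3$ sum to $b_1$ over $K\ne K_0$. Hence the event has probability at least
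\[
b_1\int_0^1\bigl(x-(b_2+b_3)t\bigr)(1-\gamma t)\,dt .
\]
The two bounds sum to $1-L_1$.
\end{proof}

\subsection{The Three-Set Inequality}

\begin{lemma}\label{lem:three}
Let $h_i=h_{13/6}(d_i)$ and $R=\sum_{i<j}\bigl(1-(1-h_i)(1-h_j)\bigr)$. Then
\[
\frac45\,(L_1+L_2+L_3)+\frac15\,R\le\frac85\,D .
\]
\end{lemma}

\begin{proof}
By symmetry, assume that $w=d_3$ is the largest distance. Put $u=d_1+d_2$ and $p=d_1d_2$. Then $w\le x\le u$, because $x-w=b_3$ and $u-x=a_3$.

\step1 We first eliminate $x$. By \eqref{eq:venn},
\[
\sum_ia_i=2D-3x,\qquad \sum_ib_i=3x-D,\qquad \sum_{i<j}b_ib_j=3x^2-2xD+p+uw .
\]
Therefore $L_1+L_2+L_3=2D-H(x)$, where
\begin{align*}
H(x)={}&x(2D-3x)+x(3x-D)\Bigl(1-\frac{D-x}2\Bigr)\\
&-(3x^2-2xD+p+uw)\Bigl(1-\frac{2(D-x)}3\Bigr).
\end{align*}
It suffices to show $R\le4H(x)$. For $x\ge w\ge D/3$ we have
\[
H''(x)=-6+\tfrac83D-3x\le-6+\tfrac53D<0 .
\]
So the minimum of $H$ on $[w,u]$ is attained at an endpoint. Define
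\[
U=8uw-2wu^2-\kappa p,\qquad \kappa=4-\tfrac83w .
\]
Substituting the endpoints gives
\[
4H(u)=U+\tfrac23\,uw(u-w),\qquad 4H(w)=U+\tfrac43\,(2p+uw)(u-w).
\]
Both values are at least $U$. It remains to prove $R\le U$.

\step2 Fix $w$. We reduce to the two cases $d_1=d_2=w$ and $d_1+d_2=w$. Write $\lambda=13/6$ and $\theta=7/26$. On $[0,1-\theta]$ we have $h_\lambda(d)=\lambda(d-\theta)_+$, which is convex. Moreover, $R$ is affine and nondecreasing in each $h_i$, and $U$ is concave in each of $d_1,d_2$. Thus $U-R$ is concave in each of $d_1,d_2$ if $w\le1-\theta$. If $w>1-\theta$, we use $R\le3$ and work with $U-3$, which has the same property.

The domain is given by $d_1,d_2\le w\le d_1+d_2$. By concavity in $d_1$, we may assume that $d_1=w-d_2$ or $d_1=w$. In the latter case, concavity in $d_2$ lets us assume that $d_2\in\{0,w\}$. This is the claimed reduction. Below we write $\xi=w-1/2$.

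\step3 Let $d_1=d_2=w$. Then $U=12w^2-\frac{16}3w^3$, which is increasing on $[0,1]$. If $w\le\theta$, then $R=0$. If $\theta\le w\le1-\theta$, then $1-h_3=(19-26w)/12$ and $|\xi|<1/4$. Hence
\[
48(U-R)=4+72\xi+868\xi^2-256\xi^3\ge4+72\xi+804\xi^2>0 .
\]
In particular, $U>3$ at $w=1-\theta$, and so $U>3$ for all larger $w$.

\step4 Let $d_1+d_2=w$ and, without loss of generality, $d_1\le d_2$. Since $p\le w^2/4$,
\[
U=8w^2-2w^3-\kappa p\ge7w^2-\tfrac43w^3 .
\]
The right side is increasing on $[0,1]$ and exceeds $3$ at $w=5/7<1-\theta$. So we may assume that $w\le1-\theta$.

If $d_2\le\theta$, then $R=2h_3=(\frac{13}3w-\frac76)_+\le5w^2\le U$.

If $d_2>\theta$, then $h_1+h_2=h_3-\lambda\min\{d_1,\theta\}$. Therefore
\[
R\le2h_3+(2-h_3)(h_1+h_2)\le4h_3-h_3^2-\lambda\min\{d_1,\theta\}.
\]
From $h_3=\frac12+\lambda\xi$ we obtain
\[
8w^2-2w^3-(4h_3-h_3^2)=(5+\lambda^2-2\xi)\,\xi^2\ge0 .
\]
Finally, $\kappa w\le3/2$. This gives both $\kappa p\le\frac32d_1\le\lambda d_1$ and $\kappa p\le\kappa w^2/4\le\frac38\le\lambda\theta$. Hence $R\le8w^2-2w^3-\kappa p=U$.
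\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:rounding}}

Fix a data point $z$. Draw $A_1,A_2,A_3$ from $\nu_z$ and put $S_i=\Omega_{A_i}$. The partition containing $A_1$ is uniformly distributed and independent of $A_2$ and $A_3$, so we may take it as the reference.

For the lottery, Lemma~\ref{lem:lottery} bounds the expectation of $\sep_Q(A_2,A_3)$ by $L_1$. For the vote, keeping only the label $K=A_1$ gives
\[
\sep_Q(A_2,A_3)\le1-(1-h_3)(1-h_2).
\]
The three clusters are exchangeable. Lemma~\ref{lem:three} therefore yields
\[
\E\sep_Q(A_2,A_3)
\le\frac13\,\E\Bigl[\frac45(L_1+L_2+L_3)+\frac15R\Bigr]
\le\frac85\,\E\,d(A_2,A_3).
\]
Summing over $z$ and applying Lemma~\ref{lem:cost} gives $\E\,F_n(M_Q)+\varphi\le\frac85(V+\varphi)$. \qed

\subsection{Proof of Theorem \ref{thm:approx}}

\step1 We show that an optimal solution of the linear program gives $V\le(1+1/N)F^*$. Take an optimal multiple alignment. Let $A_{k1},\dots,A_{kn}$ be the clusters with label $k$, let $c_k$ be their average, and put $v_k=\frac1n\sum_i\norm{A_{ki}-c_k}^2$. Then $\sum_kv_k=F^*$.

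If $s$ consists of $N$ independent uniform draws from these clusters, then $\E\norm{\bar c_s-c_k}^2=v_k/N$. Choose $s_k$ so that this squared distance is at most its expectation. Set $y_{s_k}=y_{s_kA_{ki}}=1$ for all $k$ and $i$, and set all other variables to zero. This solution is feasible and has value at most $(1+1/N)F^*$.

For every feasible solution, the fractional alignment \eqref{eq:product} has cost at most \eqref{eq:objective}. Indeed, replacing $\bar c_s$ by the mean $c_\omega$ cannot increase the sum of squared distances.

\step2 Let $N=\lceil2/\varepsilon\rceil$ and solve the linear program. Clusters from different partitions satisfy $\mu(\Omega_A\cap\Omega_B)=\sum_{s:\,y_s>0}y_{sA}y_{sB}/y_s$, and distinct clusters of one partition have distance one. So the votes for all $n$ references can be computed in polynomial time.

To draw $\omega_K$, choose $s$ with probability $y_{sK}$. Then, independently for every $i\ne r$, choose $A\in\cC_i$ with probability $y_{sA}/y_s$.

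\step3 We derandomize the lottery for each reference. Let $\Phi$ be the sum over $z$ of the $(\nu_z\times\nu_z)$-measure of the pairs of clusters that are not joined. Then $F_n(M_Q)+\varphi\le\Phi$, and the proof of Theorem~\ref{thm:rounding} in fact bounds $\E\,\Phi$.

Fix the random choices that make up the draws one at a time, never increasing the conditional expectation of $\Phi$. The draws remain independent under this conditioning. For a pair of clusters, let $\alpha_K$ and $\beta_K$ be the conditional probabilities that $\omega_K$ lies in the intersection and in the union of their sets. They are computable from the description in Part~2. The pair is joined with probability
\[
\sum_K\alpha_K\int_0^1\prod_{K'\ne K}(1-\beta_{K'}t)\,dt,
\]
which can be evaluated exactly in polynomial time.

Next, fix the order one position at a time. A pair is decided once an ordered label has its draw in the union. For the other pairs, the same formula applies to the labels not yet ordered. We obtain an outcome with $\Phi\le\E\,\Phi$.

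\step4 Evaluate $F_n$ on the $2n$ resulting partitions by bipartite matching and return the best one, $M$. Its value is at most the weighted average bounded in Theorem~\ref{thm:rounding}. Thus $F_n(M)\le\frac85(1+1/N)F^*+\frac35\varphi$. \qed

\subsection{Proof of Theorem \ref{thm:free}}

Use the fractional alignment of the previous proof. The race covers all clusters after $O(\ell\log(2n\ell))$ draws in expectation. At most $\ell$ groups contain a nonempty cluster. Give these groups distinct labels, and in each partition give the unused labels to the empty clusters.

The first draw in the union of two unit sets at distance $d$ misses their intersection with probability
\begin{equation}\label{eq:race}
\frac{2d}{1+d}=2d-2\psi(d),\qquad\text{where }\psi(d)=\frac{d^2}{1+d}.
\end{equation}
For the vote with a random reference, we have $\sep_Q(A_2,A_3)\le h_\lambda(d_2)+h_\lambda(d_3)$ as in the proof of Theorem~\ref{thm:rounding}. The function $3\psi$ is convex and nonnegative, and it has value $1/2$ and slope $5/3$ at $d=1/2$. Hence $h_{5/3}\le3\psi$.

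Run the race with probability $3/4$ and the vote with slope $5/3$ otherwise. For $A,B\sim\nu_z$ and $d=d(A,B)$, we get
\[
\E\sep_Q(A,B)\le\E\bigl[\tfrac34\bigl(2d-2\psi(d)\bigr)+\tfrac14\cdot6\psi(d)\bigr]=\tfrac32\,\E\,d .
\]
Lemma~\ref{lem:cost} gives $\E\,F_n(M_Q)\le\frac32V\le(\frac32+\varepsilon)F^*$. \qed

\subsection{Proof of Proposition \ref{prop:gap}}

\step1 Take the vertices of the complete graph on $m$ vertices as data points. Decompose its edges into $n=m-1$ perfect matchings. These are the sample partitions, with the edges as clusters.

For every vertex, take an element of weight $1/2$ that selects the $n$ edges at this vertex. Cover the empty clusters by $\ell-m/2$ further elements of weight one. This is a fractional alignment. The element of a vertex has $\norm{c_\omega}^2=1+1/n$, so $V=\frac m2(1-1/n)$.

\step2 Consider any multiple alignment $\mathfrak{X}$. Let $e_k(z)$ be the number of edges at $z$ with label $k$. Then $\norm{\mat{M}_{\mathfrak{X}}}^2=\sum_{z,k}e_k(z)^2/n^2$.

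Fix $\eta>0$, and call $z$ \emph{heavy} for $k$ if $e_k(z)\ge\eta n$. A label has at most $n$ edges and therefore at most $2/\eta$ heavy vertices. A vertex is heavy for at most $1/\eta$ labels. Direct an edge towards $z$ if $z$ is its only endpoint that is heavy for its label. Let $I(z)$ be the resulting in-degree. Then
\[
\sum_ke_k(z)^2\le\eta n^2+\bigl(I(z)+2/\eta^2\bigr)^2 .
\]
In a triangle, at most one vertex receives both of its edges. Thus $\sum_z\binom{I(z)}2\le\binom m3$, and $\sum_zI(z)^2\le m^3/3+O(m^2)$. It follows that $\norm{\mat{M}_{\mathfrak{X}}}^2\le(1/3+\eta+o(1))\,m$. Since $g_n(\mathfrak{X})/2=m-\norm{\mat{M}_{\mathfrak{X}}}^2$ and $\eta$ is arbitrary, $F^*\ge(2/3-o(1))\,m$. \qed

\subsection{Proof of Theorem \ref{thm:median}}

We first extend a fractional alignment by a unit set for every data point.

\begin{lemma}\label{lem:medianlp}
Fix a rational $\eta\in(0,1/3]$. For a hard sample, a linear program of polynomial size yields a fractional alignment and unit sets $\Omega_z$, $z\in\mathcal{Z}$, such that
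\[
\sum_z\rho_z\le(1+8\eta)\,T^*,\qquad\text{where }\rho_z=\E_{A\sim\nu_z}\,d(\Omega_z,\Omega_A).
\]
\end{lemma}

\begin{proof}
Let $N=\lceil\eta^{-3}\rceil$. Obtain $\hat c_s$ from $\bar c_s$ by replacing entries at most $\eta$ by $0$ and entries at least $1-\eta$ by $1$.

\step1 To the constraints \eqref{eq:constraints} add variables $0\le y_{sz}\le y_s$ with $\sum_sy_{sz}=1$ for all $z$. Put $p_{sz}=\sum_A\nu_z(A)\,y_{sA}$, and minimize
\begin{equation}\label{eq:medianobj}
\sum_{s,z}\Bigl[y_{sz}\bigl(1-\hat c_s(z)\bigr)+\bigl(y_s\hat c_s(z)-p_{sz}\bigr)_+\Bigr].
\end{equation}
This can be written as a linear program. Extend the elements in \eqref{eq:product} by one bit for every $z$. Given $s$, the bit is independent of all other coordinates and equals one with probability $y_{sz}/y_s$. Let $\Omega_z$ be the set where it equals one. Then $\Omega_z$ is a unit set, and
\[
\rho_z=\sum_{s:\,y_s>0}y_{sz}\,(1-p_{sz}/y_s).
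\]
Since $y_{sz}\le y_s$, the sum of all $\rho_z$ is at most \eqref{eq:medianobj}.

\step2 Let $\bar c$ be the average of $N$ independent Bernoulli variables with mean $c$, and let $\hat c$ be its rounded value. We claim that
\begin{equation}\label{eq:bernoulli}
\E(\hat c-c)_+\le4\eta c,\qquad \E(c-\hat c)_+\le4\eta(1-c).
\end{equation}
By symmetry, it suffices to prove the first bound. If $c\le\eta/2$, then $\hat c>c$ requires $\bar c-c>\eta/2$. By Chebyshev's inequality, this has probability at most $4c/(N\eta^2)\le4\eta c$. If $c>\eta/2$, then $\hat c\le(1+2\eta)\bar c$ gives $\E(\hat c-c)_+\le2\eta c+\sqrt{c/N}\le4\eta c$.

\step3 Let $Y_1,\dots,Y_\ell$ be the clusters of a median partition. Align every sample partition optimally to it. Let $A_{k1},\dots,A_{kn}$ be the clusters matched to $Y_k$, and let $c_k$ be their average. Then
\[
T^*=\sum_k\sum_{z\in Y_k}\bigl(1-c_k(z)\bigr)=\sum_k\sum_{z\notin Y_k}c_k(z).
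\]
Let $s_k$ consist of $N$ independent uniform draws from $A_{k1},\dots,A_{kn}$. Set $y_{s_k}=y_{s_kA_{ki}}=1$, set $y_{s_kz}=1$ for $z\in Y_k$, and set all other variables to zero. This solution is feasible.

Write $c=c_k(z)$ and $\hat c=\hat c_{s_k}(z)$. The pair $(s_k,z)$ contributes $1-c+(c-\hat c)_+$ to \eqref{eq:medianobj} if $z\in Y_k$, and $(\hat c-c)_+$ otherwise. By \eqref{eq:bernoulli}, the expected value of the solution is at most $(1+8\eta)T^*$.
\end{proof}

We apply the roundings to this fractional alignment. Distances and draws are computed as in the proof of Theorem~\ref{thm:approx}. After a vote or a lottery we return $Y_Q$, and we call $1-\max_K\mat{M}_Q(K,z)$ the \emph{loss} at $z$. By Lemma~\ref{lem:cost}, the cost $T_n$ is at most the total loss. By Lemma~\ref{lem:medianlp}, it therefore suffices to bound the expected loss at $z$ by $\frac{31}{16}\rho_z$, or by $\frac53\rho_z$ if $\ell\ge m$.

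Draw $A_1,A_2$ from $\nu_z$, and let the partition containing $A_1$ be the reference. We use the notation of Section~\ref{sec:triples} with $S_1=\Omega_{A_1}$, $S_2=\Omega_{A_2}$ and $S_3=\Omega_z$. Then $d_1$ and $d_2$ are independent with mean $\rho_z$. Put $u=d_1+d_2$, so that $d_3\le u$.

\step1 We bound the loss of the votes. Taking the label $K=A_1$ shows that the vote with slope $\lambda$ has expected loss at most $\E\,h_\lambda(d_3)\le\E\,h_\lambda(u)$. For $\lambda=1$ there is a second bound. By \eqref{eq:square} and the Cauchy--Schwarz inequality on $\Omega_z$,
\[
\E\,h_1(d_3)=\E\,d_3\le1-\Bigl(\sum_{\omega\in\Omega_z}\mu(\omega)c_\omega(z)\Bigr)^2=1-(1-\rho_z)^2=\E(u-d_1d_2).
\]

\step2 We bound the loss of the lottery. All clusters whose sets are joined with $\Omega_z$ have the same label. By Lemma~\ref{lem:lottery} and symmetry, the expected loss is at most $\E\,L_1=\frac12\E(L_1+L_2)$.

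Put $b=b_1+b_2=2x-u$. By \eqref{eq:venn}, we have $a_3=u-x$, $a_1+a_2=u-2b_3$ and $\gamma=u-b_3$. In particular, $u/2\le x\le\min\{1,u\}$. Using $\frac12-\frac\gamma3\le\frac12$, we obtain
\[
L_1+L_2\le2x+(1-x)\Bigl(\frac{3u}2-x\Bigr)-xb\Bigl(1-\frac u2\Bigr)+b_1b_2-b_3(1-x)\Bigl(1-\frac b2\Bigr).
\]
The last term is not positive. Moreover, $a_3\ge0$ gives $b_1\le d_2$ and $b_2\le d_1$. Hence
\[
L_1+L_2\le\frac{3u}2+J+d_1d_2,\qquad\text{where }J=(1-u)\,x\Bigl(1+\frac u2-x\Bigr).
\]

\step3 We claim that $J\le\min\{u,(2-u)/8\}$. For $1\le u\le2$ we have $J\le0$. Let $u\le1$. Then $J\le x\le u$. If $u\le2/3$, then $J$ increases with $x$ on $[0,u]$, and so
\[
J\le(1-u)\,u\,(1-u/2)\le(2-u)/8 .
\]
If $u\ge2/3$, maximizing over all real $x$ gives
\[
J\le\frac{(1-u)(2+u)^2}{16}=\frac{4-3u^2-u^3}{16}\le\frac{2-u}8 .
\]

\step4 Run the lottery with probability $1/2$, and the votes with slopes $1$ and $3/2$ with probability $1/4$ each. The terms $d_1d_2$ cancel, and the expected loss is at most
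\[
\frac14\,\E\Bigl[\frac{5u}2+J+\Bigl(\frac{3u}2-\frac14\Bigr)_+\Bigr].
\]
If $u\le1/6$, then $J\le u$ bounds the bracket by $7u/2$. Otherwise, $J\le(2-u)/8$ bounds it by $31u/8$. Since $\E\,u=2\rho_z$, the expected loss is at most $\frac{31}{16}\rho_z$.

\step5 Now let $\ell\ge m$. After a race, assign $z$ to a group that holds the most of the $n$ clusters containing $z$. The loss at $z$ is the fraction of these clusters outside that group. The resulting partition has at most $m$ nonempty clusters. The groups define a partial matching between it and each sample partition, so its cost $T_n$ is again at most the total loss.

Compare with the group of the first draw in $\Omega_z$. By \eqref{eq:race}, the expected loss is at most $2\rho_z-2\E\,\psi(d_1)$.

The function $10\psi(u/2)=5u^2/(2+u)$ is convex and nonnegative, and it has value $1/2$ and slope $9/5$ at $u=1/2$. Therefore
\[
h_{9/5}(u)\le10\psi(u/2)\le5\psi(d_1)+5\psi(d_2).
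\]
By Part~1, the vote with slope $9/5$ has expected loss at most $10\E\,\psi(d_1)$. Run the race with probability $5/6$ and this vote otherwise. The terms with $\psi$ cancel, and the expected loss is at most $\frac53\rho_z$. Choosing $\eta\le\varepsilon/16$ completes the proof of both statements. \qed

\end{document}
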